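\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[hmargin=3cm,vmargin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\nr}{\nabla^{\rm R}}
\newcommand{\hol}{{\mathfrak h}}
\newcommand{\la}[1]{{\mathfrak{#1}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}

\title[Rolling against a pseudo-sphere]{Rolling against a pseudo-sphere:\\ Closed manifolds of index at most three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{53C29, 53C50, 53C12, 93B05}
\keywords{Rolling system, holonomy of cones, Lorentzian manifold, Sasakian manifold, affine foliation, Killing spinor}

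\begin{document}

\begin{abstract}
Let $M$ be a closed, possibly incomplete, pseudo-Riemannian manifold of signature $(p,q)$, with $q\geq1$ and $p+q\geq2$, rolling on the pseudo-sphere of the same signature. For $\min(p,q)\leq3$ we prove that the rolling holonomy algebra, which is the holonomy algebra of the cone over $M$, is trivial or a real form of one of the algebras of the Riemannian list, unless $q=p+1$ and it preserves a totally null subspace of half dimension.

In particular, every closed Lorentzian manifold rolls controllably on de Sitter space. In dimensions other than three, it fails to do so on anti-de Sitter space exactly when its universal cover is Lorentzian Sasakian. The main tool holds in every signature: if the cone has a non-zero parallel totally null distribution of less than half dimension, then the volume of $M$ is a universal multiple of the average Euler characteristic of a foliation by affine manifolds.
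\end{abstract}

\maketitle

\section{Introduction}

A recurring theme of geometric control theory is that a nonholonomic system loses controllability only in the presence of some special geometry. Rolling a manifold $M$ on a sphere, with no slipping and no twisting, is one of the few systems for which this geometry has been listed. Its reachable sets are the holonomy bundles of a linear connection, and Chitour, Godoy Molina, Kokkonen and Markina~\cite{CGKM} identified this holonomy with that of the cone $C(M)$. Berger's classification then leads to Sasakian, 3-Sasakian and two exceptional geometries. The argument depends on a global fact, due to Gallot~\cite{Gal}: the cone over a complete Riemannian manifold is flat or irreducible. For indefinite metrics a new difficulty appears, since the holonomy may preserve a totally null subspace without splitting. Locally this happens for large families of metrics~\cite{ACGL,ACL}.

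In this paper we show that such subspaces are severely restricted when $M$ is closed, and we deduce a list of rolling holonomies for closed manifolds of signature $(p,q)$ with $q\geq1$ and $\min(p,q)\leq3$. Completeness is never assumed. Section~2 contains the definitions and the earlier results. In Section~3, where the signature is arbitrary, we push the cone along a parallel null distribution of rank $k$ and compare volumes. If $0<2k<\dim C(M)$, the whole volume of $M$ concentrates on a submanifold foliated by affine manifolds of dimension $k$, and it is given by the average Euler characteristic of the leaves. This is impossible for $k$ odd and for $k=2$. The list is obtained in Section~4. Section~5 treats closed Lorentzian manifolds of every dimension $n\geq2$. All of them roll controllably on de Sitter space, which extends the theorem of Calabi, Markus and Klingler~\cite{CM,Kl} that none has constant positive curvature. On anti-de Sitter space, for $n\neq3$, the only obstruction is a Lorentzian Sasakian structure on the universal cover. We end with examples on Heisenberg nilmanifolds and an application to Killing spinors.

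For $\min(p,q)\geq4$ we obtain the list only under a hypothesis on Betti numbers. In general, our formula reduces that case to a foliated form of Chern's problem on the Euler characteristic of closed affine manifolds, which we do not settle.

\section{Preliminaries}

All objects are smooth unless stated otherwise. We denote by $(M,g)$ a connected pseudo-Riemannian manifold of dimension $n=p+q\geq2$, with $p$ positive and $q$ negative directions. We call $\min(p,q)$ its {\em index}. A subspace is {\em null} if the metric vanishes identically on it.

\subsection{The rolling system}

The pseudo-sphere
\[
S^{p,q}=\{y\in\R^{p+1,q}\,|\,\langle y,y\rangle=1\}
\]
has signature $(p,q)$ and curvature $1$. Curvature $-1$ is reduced to this case by changing the sign of both metrics. Thus $S^{n-1,1}$ is de Sitter space, and $S^{1,n-1}$ is anti-de Sitter space with the opposite metric.

The {\em state space} $Q$ consists of the triples $(x,\widehat x;A)$, where $A\colon T_xM\to T_{\widehat x}S^{p,q}$ is a linear isometry. A curve in $Q$ is a {\em rolling curve} if $\dot{\widehat x}=A\dot x$ and $A$ takes parallel vector fields along $x(t)$ to parallel vector fields along $\widehat x(t)$, see~\cite{MS}. The system is {\em controllable} if any two points in the same connected component of $Q$ are joined by a rolling curve.

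\begin{defi}
Let $\T=TM\oplus\R$, with the metric $h((X,a),(Y,b))=g(X,Y)+ab$. The rolling connection is the metric connection
\[
\nr_Y(X,a)=\big(\nabla_YX+aY,\,Y(a)-g(X,Y)\big).
\]
We write $H$ for its full holonomy group and $\hol\subset\la{so}(p+1,q)$ for the Lie algebra of $H$.
\end{defi}

We regard $TM$ as a subbundle of $\T$ and put $e=(0,1)$, so that $\nr_Ye=Y$. The curvature of $\nr$ annihilates $e$. On $TM$ it is the curvature of $g$ minus the tensor of constant curvature $1$. Hence $\hol=0$ if and only if $g$ has constant curvature~$1$. An object fixed by a subgroup of finite index in $H$ defines a parallel object over a finite cover of $M$.

A state $(x,\widehat x;A)$ is the same as the isometry $\T_x\to\R^{p+1,q}$, $(X,a)\mapsto AX+a\widehat x$. By the Gauss formula for $S^{p,q}$, rolling curves are exactly the parallel curves of such isometries. Therefore the reachable sets are the holonomy bundles of $\nr$, and the system is controllable if and only if $\hol=\la{so}(p+1,q)$.

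Let $C(M)=M\times\R_+$ with the metric $\tilde g=dr^2+r^2g$. The isometries
\[
{\mathcal I}\colon T_{(x,r)}C(M)\to\T_x,\qquad X+b\partial_r\mapsto(rX,b),
\]
take the Levi-Civita connection $\tilde\nabla$ of the cone to the pullback of $\nr$. This is~\cite[Theorem 3.5]{CGKM}, whose proof does not use the signature. In particular, $H$ is the holonomy group of the cone.

\subsection{Rolling against a space form}

For complete simply connected Riemannian manifolds, Chitour and Kokkonen~\cite{CK} proved that $H$ is transitive on the sphere unless $g$ has constant curvature $1$. The non-zero algebras that occur are
\[
\la{so}(n+1),\quad\la u(a),\quad\la{su}(a),\quad\la{sp}(a),\quad\la g_2,\quad\la{spin}(7),
\]
see~\cite{Bar,CGKM}. Lorentzian manifolds rolling on flat space are studied in~\cite{BG}.

In indefinite signature, Alekseevsky, Cort\'es, Galaev and Leistner~\cite{ACGL} showed that the cone over a closed and complete manifold is flat or indecomposable. Matveev and Mounoud removed completeness in the following form. We include the short argument.

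\begin{theorem}[Matveev--Mounoud~\cite{MM}]\label{th:MM}
Let $M$ be closed and $q\geq1$. Every parallel symmetric bilinear form $T$ on $\T$ is a multiple of $h$. In particular, $\T$ has no non-degenerate parallel subbundle other than $0$ and $\T$.
\end{theorem}

\begin{proof}
The function $f=T(e,e)$ satisfies $df(X)=2T(X,e)$ and $\nabla df=2(T-fh)|_{TM}$. Let $f_+$ and $f_-$ be its maximum and minimum. At a maximum point, $T-f_+h$ has $e$ in its kernel and is negative semidefinite. Being parallel, it is negative semidefinite everywhere. Likewise $T-f_-h\geq0$. Thus $(f_+-f_-)h\geq0$, which forces $f_+=f_-$ because $q\geq1$. Then $T=f_+h$.
\end{proof}

Irreducible holonomy algebras are also understood.

\begin{theorem}[Berger~\cite{Ber}, see Bryant~\cite{Br}]\label{th:Berger}
Suppose that a pseudo-Riemannian manifold is not locally symmetric and that its holonomy algebra acts irreducibly. Then this algebra, in its standard representation, is one of the following:
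\begin{enumerate}
\item $\la{so}(a,b)$, $\la u(a,b)$, $\la{su}(a,b)$, $\la{sp}(a,b)$, $\la g_2$, $\la g_{2(2)}$, $\la{spin}(7)$, $\la{spin}(4,3)$;
\item $\la{sp}(a,b)\oplus\la{sp}(1)$ or $\la{sp}(a,\R)\oplus\la{sl}(2,\R)$, in dimension at least $8$, and then the metric is Einstein with non-zero scalar curvature;
\item $\la{so}(a,\C)$, $\la{sp}(a,\C)\oplus\la{sl}(2,\C)$, $\la g_2^{\C}$, $\la{spin}(7,\C)$.
\end{enumerate}
\end{theorem}

Neither theorem excludes parallel null subbundles, and on open manifolds there are many. For instance, if $g=-dt^2+\exp(2t)g_0$ with $g_0$ arbitrary and $f=\exp t$, then $({\rm grad}\,f,f)$ is a parallel null section of $\T$. Cones with a parallel null line or plane are described locally in~\cite{ACGL,ACL}; see also the survey~\cite{Le}. Our task is to find out which ranks are possible on a closed manifold.

\section{Parallel null subbundles and volume}

In this section $M$ is closed, of any signature, and $V\subset\T$ is a parallel null subbundle of rank $k\geq1$. We put $N=n+1$, so that $2k\leq N$. For $w\in V$ we write
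\[
\sigma(w)=h(w,e),\qquad w^\top=w-\sigma(w)e\in TM.
\]
The section $\sigma$ of $V^*$ satisfies
\begin{equation}\label{eq:dsigma}
(\nr_X\sigma)(w)=h(X,w).
\end{equation}

\subsection{An integral identity}

The idea of comparing a polynomial Jacobian with a dilation factor comes from Milnor's proof of the hairy ball theorem~\cite{Mi2}. It works on our curved cone because the curvature does not contribute to the Jacobian of a displacement along $V$.

\begin{prop}\label{prop:identity}
Let $v$ be a section of $V$ such that $\varphi=\sigma(v)\geq0$. Define an endomorphism $L$ of $V$ by $Lw=\nr_{w^\top}v+\sigma(w)v$. Then, for all $s\geq0$,
\begin{equation}\label{eq:identity}
\int_M\frac{\det({\rm id}_V+sL)}{(1+2s\varphi)^{N/2}}\,d\vol_g=\vol(M).
\end{equation}
\end{prop}

\begin{proof}
Through ${\mathcal I}$ we view $V$ as a parallel null distribution on $C(M)$. The curvature $\tilde R$ of the cone preserves $V$, so $\tilde g(\tilde R(\cdot,\cdot)w,w')=0$ for $w,w'\in V$. By pair symmetry,
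\begin{equation}\label{eq:flat}
\tilde R(w,w')=0,\qquad w,w'\in V.
\end{equation}

The vector field $\tilde v={\mathcal I}^{-1}(rv)$ is invariant under the dilations $(x,r)\mapsto(x,\lambda r)$. Since ${\mathcal I}^{-1}w=r^{-1}w^\top+\sigma(w)\partial_r$, the restriction of $\tilde\nabla\tilde v$ to $V$ is $L$. Put
\[
\Phi_s(y)=\exp_y(s\tilde v(y)),\qquad y\in C(M).
\]
Dilations are affine maps and $M$ is compact. Hence, for small $s$, the map $\Phi_s$ is defined on the whole cone and commutes with dilations.

The Hessian of $r^2$ is $2\tilde g$, so $r^2$ is an affine function along null geodesics. Also $\tilde v(r^2)=2r^2\varphi$. It follows that
\[
\Phi_s(x,r)=\big(\psi_s(x),\,r\sqrt{1+2s\varphi(x)}\big),
\]
where $\psi_s$ depends smoothly on $s$ and $\psi_0={\rm id}_M$. In particular, $\Phi_s$ is a diffeomorphism for small $s$.

Let us compute its Jacobian at $y$. Along $\gamma(t)=\Phi_t(y)$, the field $J(t)=d\Phi_t(X)$ satisfies
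\[
J''=-\tilde R(J,\dot\gamma)\dot\gamma,\qquad J(0)=X,\qquad J'(0)=\tilde\nabla_X\tilde v.
\]
Since $\dot\gamma\in V$, both $J''$ and $J'(0)$ lie in $V$. Hence $J$ is parallel modulo $V$. If $X\in V$, then~\eqref{eq:flat} shows that $J(t)$ is the parallel transport of $X+tLX$. In a parallel frame, $d\Phi_s$ is therefore block triangular, equal to ${\rm id}_V+sL$ on $V$ and to the identity on the quotient. Its Jacobian is $\det({\rm id}_V+sL)$.

The volume density of the cone is $r^n\,dr\,d\vol_g$, and $\Phi_s$ maps $\{r\leq(1+2s\varphi)^{-1/2}\}$ onto $\{r\leq1\}$. Changing variables and integrating in $r$, we obtain~\eqref{eq:identity} for small $s$. As $\varphi\geq0$, the left side is real analytic on a neighborhood of $[0,\infty)$, so the equality holds for all $s\geq0$.
\end{proof}

\subsection{The volume formula}

If $2k<N$, the integrand in~\eqref{eq:identity} tends to zero as $s\to\infty$ wherever $\varphi>0$. This draws attention to the set where every such $\varphi$ vanishes,
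\[
Z=\{x\in M\,|\,\sigma_x=0\}=\{x\in M\,|\,V_x\subset T_xM\}.
\]

\begin{lemma}\label{lem:Z}
If $Z$ is not empty, then $k\leq\min(p,q)$ and $Z$ is a closed submanifold of codimension $k$. The bundle $V|_Z$ is tangent to a foliation $\F$ of $Z$, and $\nr$ induces a flat torsion-free connection on each leaf. The metric $g$ induces a holonomy invariant transverse density $\nu$ for $\F$.
\end{lemma}

\begin{proof}
Let $z\in Z$. The null subspace $V_z\subset T_zM$ has dimension at most $\min(p,q)$. By~\eqref{eq:dsigma}, the section $\sigma$ is transverse to zero, and $T_zZ$ is the orthogonal space of $V_z$ in $T_zM$. Thus $V_z\subset T_zZ$, and $g$ is non-degenerate on $T_zZ/V_z$.

For $X$ tangent to $Z$ and a section $w$ of $V|_Z$, we have $g(X,w)=0$, so $\nabla_Xw=\nr_Xw\in V$. This gives integrability and a torsion-free connection on the leaves, which is flat by~\eqref{eq:flat}. Finally, for $X,Y$ tangent to $Z$,
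\[
({\mathcal L}_wg)(X,Y)=g(\nabla_Xw,Y)+g(X,\nabla_Yw)=0.
\]
Hence the metric of $TZ/V$ and its density $\nu$ are holonomy invariant.
\end{proof}

Choose a positive definite metric $G$ on $V$. Define a one-form $S$ with values in the $G$-symmetric endomorphisms of $V$ by $G(S_Xu,w)=(\nr_XG)(u,w)$. The connection $\nr+\frac12S$ preserves $G$; let $\Omega$ be its curvature. Along a leaf of $\F$ we have $S=G^{-1}dG$ in a parallel frame, and therefore
\begin{equation}\label{eq:Omega}
\Omega=-\tfrac14\,S\wedge S\quad\mbox{on the leaves}.
\end{equation}
Let $\mu$ be the density on $Z$ given by the product of $\nu$ with the $G$-volume of the leaves. For $k$ even, the {\em average Euler characteristic} of $(\F,\nu)$ is
\[
\chi(\F,\nu)=(2\pi)^{-k/2}\int_Z\Pf(\Omega)(w_1,\dots,w_k)\,d\mu.
\]
Here $w_1,\dots,w_k$ is any $G$-orthonormal basis of $V$, and $\Omega$ is written in the same basis.

\begin{theorem}\label{th:volume}
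Let $M$ be closed, of any signature, and let $V\subset\T$ be a parallel null subbundle of rank $k$ with $0<2k<n+1$. Then $Z\neq\emptyset$, the rank $k$ is even, and
\[
\frac{\vol(M)}{\vol(S^n)}=(-1)^{k/2}\,\frac{\chi(\F,\nu)}{\vol(S^{n-2k})},
\]
where $S^j$ is the Euclidean unit sphere.
\end{theorem}

For complete manifolds of constant curvature, the volume is known to be a characteristic number, see Tholozan~\cite{Th}. Here no assumption is made on the curvature.

\begin{proof}
We apply Proposition~\ref{prop:identity} to the section $v$ defined by $G(v,\cdot)=\sigma$, and let $s\to\infty$. For this section $\varphi=|v|_G^2$. Differentiating $G(v,\cdot)=\sigma$ in the direction $w^\top$ and using~\eqref{eq:dsigma}, we get, for $u\in V$,
\[
G(S_{w^\top}v+\nr_{w^\top}v,u)=h(w^\top,u)=-\sigma(w)G(v,u).
\]
Thus $L=B(v)$, where $B(u)w=-S_{w^\top}u$ is linear in $u$.

Outside any neighborhood of $Z$, the integrand in~\eqref{eq:identity} is uniformly $O(s^{k-N/2})$ and tends to zero. In particular $Z\neq\emptyset$.

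Choose a retraction $\pi$ of a tubular neighborhood onto $Z$ and, over this neighborhood, a $G$-isometry $V\cong\pi^*(V|_Z)$ which is the identity over $Z$. By transversality, $x\mapsto(z,y)=(\pi(x),v(x))$ is a diffeomorphism from a smaller neighborhood onto a disc bundle $\{|y|<\delta\}\subset V|_Z$. We take $\delta$ so small that it extends to the closed discs. In these coordinates
\[
d\vol_g=(1+O(|y|))\,dy\,d\mu(z).
\]
To check the value at $y=0$, form a basis of $T_zM$ from a $G$-orthonormal basis $w_i$ of $V_z$, lifts of an orthonormal basis of $T_zZ/V_z$, and vectors $w_i^*$ with $g(w_i^*,w_j)=\delta_{ij}$. Its Gram determinant is $\pm1$, and $dy(w_i^*)=w_i$ by~\eqref{eq:dsigma}.

Now substitute $y=u/\sqrt s$. The integral over this neighborhood becomes
\[
\int_Z\int_{|u|<\delta\sqrt s}\frac{\det\big(s^{-1/2}{\rm id}+B_{(z,u/\sqrt s)}(u)\big)}{(1+2|u|^2)^{N/2}}\,\big(1+O(|u|/\sqrt s)\big)\,du\,d\mu(z).
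\]
For $s\geq1$ the integrand is bounded by a constant times $(1+|u|)^{k-N}$. This function is integrable on $\R^k$ because $N>2k$. By dominated convergence,
\begin{equation}\label{eq:limit}
\vol(M)=\int_Z\int_{V_z}\frac{\det B_z(u)}{(1+2|u|^2)^{N/2}}\,du\,d\mu(z).
\end{equation}

The polynomial $\det B_z(u)$ is homogeneous of degree $k$. If $k$ were odd, the inner integral would vanish. Hence $k$ is even. In polar coordinates we find
\begin{equation}\label{eq:polar}
\int_{V_z}\frac{\det B_z(u)}{(1+2|u|^2)^{N/2}}\,du=\frac{\Gamma(N/2-k)}{4^k\,\Gamma(N/2)}\int_{V_z}\det B_z(u)\exp(-|u|^2/2)\,du.
\end{equation}
In the basis $w_i$, we have $\det B_z(u)=(\alpha_1\wedge\dots\wedge\alpha_k)(w_1,\dots,w_k)$, where $\alpha_i=\sum_jS_{ij}u_j$. Since $S$ is symmetric, the mean of $\alpha_i\wedge\alpha_l$ for the standard Gaussian measure is $(S\wedge S)_{il}$. By Wick's formula for Gaussian moments and~\eqref{eq:Omega}, the mean of $\alpha_1\wedge\dots\wedge\alpha_k$ on the leaves is
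\[
\Pf(S\wedge S)=(-4)^{k/2}\Pf(\Omega).
\]
The last integral in~\eqref{eq:polar} is $(2\pi)^{k/2}$ times this mean. Substituting in~\eqref{eq:limit}, we arrive at
\[
\vol(M)=(-1)^{k/2}\,\frac{\pi^k\,\Gamma(N/2-k)}{\Gamma(N/2)}\,\chi(\F,\nu).
\]
This is the stated formula, as $\vol(S^{j-1})=2\pi^{j/2}/\Gamma(j/2)$.
\end{proof}

\subsection{Foliations by affine surfaces}

A closed surface with flat tangent bundle has zero Euler characteristic, by theorems of Benz\'ecri~\cite{Ben} and Milnor~\cite{Mi1}. To exclude $k=2$ we need the same fact for foliations. It may well be known to specialists. We prove it by adapting Thurston's harmonic measure proof of the Milnor--Wood inequality, for which see~\cite{AMN}.

We use two classical results, both treated in~\cite{CC}. They concern a foliation of a closed manifold with a Riemannian metric on the leaves. A finite measure is {\em harmonic} if it is fixed by the leafwise heat semigroup, which acts on continuous functions.

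\begin{theorem}[Garnett~\cite{Gar}]\label{th:Garnett}
A measure is harmonic if and only if in each foliation box it has the form $\rho(x,y)\,dA_y(x)\,d\eta(y)$. Here $dA_y$ is the volume of the plaque labelled by $y$, $\eta$ is a measure on the transversal, and $\rho(\cdot,y)$ is a positive harmonic function for $\eta$-almost every $y$.
\end{theorem}

\begin{theorem}[Connes~\cite{Co}]\label{th:Connes}
Suppose that the leaves are oriented surfaces, with Gaussian curvature $K$, and that no leaf is a sphere. Then $\int K\,dA\,d\eta\leq0$ for every holonomy invariant transverse measure $\eta$.
\end{theorem}

\begin{prop}\label{prop:surfaces}
Let $\F$ be a two-dimensional foliation of a closed manifold $Z$, with a holonomy invariant transverse density $\nu$. If $T\F$ has a connection $D$ which is flat along the leaves, then $\chi(\F,\nu)=0$.
\end{prop}

\begin{proof}
Write $\chi=\chi(\F,\nu)$. The plan is to construct a number $I$ such that $4\pi|\chi|\leq I\leq-2\pi\chi$.

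After passing to a double cover we may assume that the leaves are oriented. Fix a metric $G$ on $T\F$, and define $S$, $\Omega$ and $\mu=dA\,d\nu$ as before, with $D$ in place of $\nr$. We use Stokes' formula $\int d\beta\,d\nu=0$ for measurable leafwise one-forms $\beta$ which are smooth on almost every plaque and bounded together with their leafwise derivatives. It follows from a partition of unity. Two metric connections on $T\F$ differ by a one-form, so
\[
2\pi\chi=\int_Z\Omega_{12}\,d\nu=\int_ZK\,d\mu.
\]

{\em A harmonic family of measures.} Let $P\to Z$ be the oriented circle bundle of lines in $T\F$. The connection $D$ lifts $\F$ to a foliation of $P$ whose leaves cover those of $\F$. We give them the lifted metrics. Their tangent bundles are flat, so none is a sphere.

The measure $\mu$ is harmonic, and the projection intertwines the two heat semigroups. Hence the heat semigroup of $P$ preserves the compact convex set of positive measures which project to $\mu$. By the Markov--Kakutani theorem, this set contains a harmonic measure $m$.

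Over a foliation box $U\times T$ of $Z$, trivialize $P$ by frames that are parallel along the plaques. By Theorem~\ref{th:Garnett}, and since $m$ projects to $\mu$, we can write
\[
m=\rho(x,y,\theta)\,d\eta_y(\theta)\,dA_y(x)\,d\nu(y),
\]
with $\rho$ positive and harmonic in $x$, and equal to $1$ at the center of $U$. After shrinking the boxes, Harnack's inequality and interior estimates give uniform bounds for $\log\rho$ and each of its leafwise derivatives.

The conditional probability measure of $m$ on the fiber over $z=(x,y)$ is $m_z=\rho(x,y,\cdot)\eta_y$. On almost every plaque it depends smoothly on $x$ in the total variation norm, and
\[
D_Xm_z=(X\log\rho)\,m_z
\]
has total mass zero. The family $m_z$ and the function $u=|{\rm grad}\log\rho|^2$ do not depend on the box, outside a negligible set of plaques. We put $I=\int_Pu\,dm$.

{\em The upper bound.} In isothermal coordinates, $\partial\rho$ is holomorphic. Thus $\Delta\log|{\rm grad}\,\rho|^2=2K$ wherever $u>0$. Also $\Delta\log\rho=-u$, so $\Delta\log u=2(K+u)$ there. For $\varepsilon>0$, the function $\log(u+\varepsilon)$ is convex in $\log u$, which gives
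\[
\Delta\log(u+\varepsilon)\geq\frac{2u}{u+\varepsilon}\,(K+u).
\]
This also holds at the zeros of $u$, since they are minima. By a partition of unity and Green's formula on the plaques, the left side has integral zero with respect to $m$. Letting $\varepsilon\to0$, we get
\[
\int_{\{u>0\}}(K+u)\,dm\leq0.
\]
A non-constant harmonic function on a plaque has isolated critical points. So, up to a negligible set, $\{u=0\}$ is the union of the plaques on which $\rho$ is constant. The restriction of $m$ to this set is therefore the product of $dA$ with an invariant transverse measure. Theorem~\ref{th:Connes} gives $\int_{\{u=0\}}K\,dm\leq0$. Adding the two inequalities,
\begin{equation}\label{eq:upper}
I\leq-\int_PK\,dm=-2\pi\chi.
\end{equation}

{\em The lower bound.} For real measures $\alpha_1,\alpha_2$ of total mass zero on an oriented circle, identify the circle with $[0,1)$ and set
\[
\omega(\alpha_1,\alpha_2)=\iint\sgn(t-s)\,d\alpha_1(s)\,d\alpha_2(t).
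\]
Cutting the circle at another point $a$ adds $2({\bf 1}_{t<a}-{\bf 1}_{s<a})$ to the integrand and does not change the integral. Thus $\omega$ is a bounded skew form, invariant under orientation preserving homeomorphisms.

If $\lambda$ is a probability measure and $f_1,f_2\in L^2(\lambda)$ have mean zero, then
\begin{equation}\label{eq:Wirtinger}
|\omega(f_1\lambda,f_2\lambda)|\leq\frac1{2\pi}\int(f_1^2+f_2^2)\,d\lambda.
\end{equation}
Indeed, for Lebesgue measure the left side is $2|\int F_1f_2\,dt|$, where $F_1$ is the periodic primitive of $f_1$ with mean zero, and Wirtinger's inequality gives $\|F_1\|_2\leq\|f_1\|_2/2\pi$. A general $\lambda$ is the image of Lebesgue measure under a non-decreasing map $\tau$. Replacing $f_i\lambda$ by $(f_i\circ\tau)\,dt$ changes neither side, since $\sgn(t-s)$ has integral zero over the square of each interval where $\tau$ is constant.

Consider the leafwise two-form $\Theta(X,Y)=\omega(D_Xm_z,D_Ym_z)$. By~\eqref{eq:Wirtinger},
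\[
\Big|\int_Z\Theta\,d\nu\Big|\leq\frac I{2\pi}.
\]
Define $\Theta^0$ in the same way from the normalized angular measures $m^0_z$ of $G$. Since $D$ is flat on the leaves,
\[
\Theta-\Theta^0=d\beta,\qquad\beta(X)=\tfrac12\,\omega\big(m_z-m_z^0,\,D_X(m_z+m^0_z)\big).
\]
By Stokes' formula, $\Theta$ and $\Theta^0$ have the same integral.

To compute $\Theta^0$ at $z$, take an oriented frame which is parallel along the plaque and orthonormal at $z$. With $w_\theta=(\cos\theta,\sin\theta)$ and $0\leq\theta<\pi$,
\[
m^0=\frac{\sqrt{\det G}}{G(w_\theta,w_\theta)}\,\frac{d\theta}\pi,\qquad Dm^0_z=-(a\cos2\theta+b\sin2\theta)\,\frac{d\theta}\pi,
\]
where $a=\frac12(S_{11}-S_{22})$ and $b=S_{12}$. Hence $\Theta^0=\frac1{2\pi}a\wedge b$. On the other hand, \eqref{eq:Omega} gives $\Omega_{12}=-\frac12a\wedge b$. It follows that $\int\Theta^0\,d\nu=-2\chi$, and so $4\pi|\chi|\leq I$. Together with~\eqref{eq:upper}, this yields $\chi=0$.
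\end{proof}

\begin{coro}\label{cor:null}
Let $M$ be closed and let $V\subset\T$ be a parallel null subbundle of rank $k$ with $0<2k<n+1$. Then $k$ is even and $4\leq k\leq\min(p,q)$. Moreover, $M$ or a double cover of $M$ has non-zero Betti number $b_k$.
\end{coro}

\begin{proof}
The first statement follows from Lemma~\ref{lem:Z}, Theorem~\ref{th:volume} and Proposition~\ref{prop:surfaces}. For the second, pass to a cover of degree at most two on which $V$ is oriented. There $\Pf(\Omega)$ is a globally defined closed $k$-form. If it were exact, Stokes' formula would give $\chi(\F,\nu)=0$, contrary to Theorem~\ref{th:volume}.
\end{proof}

\section{Rolling holonomy of closed manifolds}

We can now prove the main result. Note that its hypothesis on the index always holds for $n\leq7$.

\begin{theorem}\label{th:main}
Let $(M,g)$ be closed, of signature $(p,q)$ with $q\geq1$, rolling on $S^{p,q}$. Assume that $\min(p,q)\leq3$ or, more generally, that every finite cover of $M$ has $b_k=0$ for all even $k$ with $4\leq k\leq\min(p,q)$. Then at least one of the following holds:
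\begin{enumerate}
\item $\hol=\la{so}(p+1,q)$;
\item $\hol=0$, that is, $g$ has constant curvature $1$;
\item $\hol=\la u(a,b)$ or $\la{su}(a,b)$, with $(p+1,q)=(2a,2b)$;
\item $\hol=\la{sp}(a,b)$, with $(p+1,q)=(4a,4b)$;
\item $\hol=\la g_{2(2)}$, with $(p,q)=(2,4)$ or $(3,3)$;
\item $\hol=\la{spin}(4,3)$, with $(p,q)=(3,4)$;
\item $q=p+1$, and $\hol$ preserves a null subspace of dimension $q$.
\end{enumerate}
The rolling system is controllable exactly in case {\rm(1)}. In particular, if $q\neq p+1$, the cone over $M$ is flat or has irreducible holonomy algebra.
\end{theorem}

\begin{proof}
Assume that neither (2) nor (7) holds. We first show that subgroups of finite index in $H$ are irreducible, then that $\hol$ is irreducible, and finally we apply Berger's theorem. The hypotheses pass to finite covers of $M$.

Let $W$ be a proper non-zero subspace of $\T_x$ preserved by a subgroup of finite index in $H$. It defines a parallel subbundle over a finite cover. By Theorem~\ref{th:MM}, the null subspace $W\cap W^\perp$ is not zero. By Corollary~\ref{cor:null}, its dimension is $(n+1)/2$. This is case (7), so no such $W$ exists.

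The sum of all irreducible $\hol$-submodules of $\T_x$ is $H$-invariant, and $H$ permutes its finitely many isotypic components. By the previous paragraph, $\T_x$ is a direct sum of copies of one irreducible $\hol$-module. In particular, an element of $\hol$ which vanishes on a non-zero submodule is zero.

Suppose that $W$ is a proper, non-zero and non-degenerate $\hol$-submodule, and let $R$ be an algebraic curvature tensor with values in $\hol$. Pair symmetry gives $R(W,W^\perp)=0$. By the Bianchi identity, $R(W,W)$ vanishes on $W^\perp$ and $R(W^\perp,W^\perp)$ vanishes on $W$. Hence $R=0$. The Ambrose--Singer theorem on the cone gives $\hol=0$, which was excluded. So there is no such submodule.

If $\hol$ were reducible, every irreducible submodule would then be null. Choose two of them, $W_1$ and $W_2$, which are not orthogonal. By irreducibility their pairing is perfect, so $W_1\oplus W_2$ is non-degenerate and must equal $\T_x$. This is again case (7). We conclude that $\hol$ is irreducible.

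Differentiating $\tilde R(\cdot,\cdot)(r\partial_r)=0$ gives $(\tilde\nabla_X\tilde R)(\cdot,\cdot)(r\partial_r)=-\tilde R(\cdot,\cdot)X$. Thus the cone, which is not flat, is not locally symmetric, and Theorem~\ref{th:Berger} applies. Its second family is excluded because the Ricci tensor of the cone annihilates $\partial_r$; compare~\cite{ACL}. For an algebra of the third family, the commutant is $\R\,{\rm id}\oplus\R J$, where $J$ is an $h$-symmetric complex structure. The group $H$ preserves $J$ up to sign, which contradicts Theorem~\ref{th:MM} on a cover of degree at most two. Since $h$ is indefinite, the first family leaves the cases (1) and (3)--(6).
\end{proof}

In case (3) the cone over the universal cover of $M$ is pseudo-K\"ahler, and in case (4) it is pseudo-hyper-K\"ahler. These are the indefinite versions of the Sasakian and 3-Sasakian structures obtained in~\cite{CGKM}.

The hypothesis on the index or on the Betti numbers was used only through Corollary~\ref{cor:null}. Hence a closed manifold with $q\geq1$ outside this list would produce a measured foliation of a closed manifold with affine leaves of even dimension at least four and non-zero average Euler characteristic.

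\section{Lorentzian rolling holonomy}

\subsection{Rolling on de Sitter and anti-de Sitter space}

A Lorentzian metric has signature $(n-1,1)$. It is called {\em Lorentzian Sasakian} if the cone $-dr^2+r^2g$ has a parallel orthogonal complex structure, which forces $n$ to be odd.

\begin{theorem}\label{th:Lorentz}
Let $(M,g)$ be a closed Lorentzian manifold of dimension $n\geq2$.
\begin{enumerate}
\item[(a)] The system of $M$ rolling on de Sitter space is controllable.
\item[(b)] If $n\neq3$, the system of $M$ rolling on anti-de Sitter space is not controllable if and only if the universal cover of $M$ is Lorentzian Sasakian. In that case $n=2m+1$, and the rolling holonomy algebra is $0$, $\la{su}(1,m)$ or $\la u(1,m)$.
\item[(c)] If $n=3$, the rolling holonomy algebra for anti-de Sitter space is $0$ or, up to exchanging the factors,
\[
\la{sl}(2,\R)\oplus\la a\subset\la{sl}(2,\R)\oplus\la{sl}(2,\R)=\la{so}(2,2)
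\]
for a non-zero subalgebra $\la a$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The metric $h$ has signature $(n,1)$, so only cases (1) and (2) of Theorem~\ref{th:main} are possible. No closed Lorentzian manifold has constant curvature $1$. For $n=2$ this follows from the Gauss--Bonnet formula. For $n\geq3$, such a manifold would be complete by Klingler~\cite{Kl}, and complete ones are not compact by Calabi and Markus~\cite{CM}.

(b) We apply Theorem~\ref{th:main} to $-g$, for which $h$ has signature $(2,n-1)$. Only cases (1), (2) and (3) are possible. In case (2) the dimension is odd. Indeed, for $n$ even the Gauss--Bonnet formula~\cite{Ch} would make the Euler characteristic a non-zero multiple of the volume, whereas a closed Lorentzian manifold has zero Euler characteristic. So a proper subalgebra $\hol$ is one of the three listed, and each of them commutes with an orthogonal complex structure. Conversely, such a structure forces $\hol\subset\la u(1,m)$.

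(c) Identify $\T_x=\R^2\otimes\R^2$ with the $2\times2$ matrices, with the determinant as quadratic form. Suppose that $\hol\neq0$, and let $\la a_1,\la a_2$ be its projections to the two factors $\la s_1,\la s_2$ of $\la{so}(2,2)$. A subgroup of index at most two in $H$ normalizes both $\la a_i$.

The curvature annihilates $e$, so by the Ambrose--Singer theorem $\hol$ is spanned by elements which annihilate some non-null vector. The two components of such an element are conjugate under ${\rm GL}(2,\R)$. Thus both $\la a_i$ are non-zero, and if one is conjugate to $\la{so}(2)$, the other contains an elliptic element.

Suppose that both $\la a_i$ are proper. Then either both are conjugate to $\la{so}(2)$, or each preserves exactly one or two lines of $\R^2$. In the first case, the product of the two complex structures is a non-scalar symmetric endomorphism fixed by a subgroup of finite index in $H$. This contradicts Theorem~\ref{th:MM}. In the second case, the tensor product of two invariant lines is a null line fixed by a subgroup of finite index. This contradicts Corollary~\ref{cor:null}.

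We may therefore assume that $\la a_1=\la s_1$. Then $\hol\cap\la s_1$ is an ideal of $\la s_1$. If it were zero, $\hol$ would be the graph of an isomorphism between the factors. The vectors annihilated by $\hol$ would form a non-null $H$-invariant line, contrary to Theorem~\ref{th:MM}. Hence $\hol=\la s_1\oplus\la a_2$.
\end{proof}

The groups ${\rm SU}(1,m)$ and ${\rm SL}(2,\R)$ act transitively on the anti-de Sitter spaces of dimension $2m+1$ and $3$, respectively. So the theorem of Chitour and Kokkonen has an exact Lorentzian counterpart.

\begin{coro}
If the rolling holonomy group of a closed Lorentzian manifold does not act transitively on anti-de Sitter space, then the manifold has constant curvature $-1$.
\end{coro}

\subsection{Example: Rolling Heisenberg nilmanifolds}

We show that the unitary case occurs, and that case (7) cannot be removed from Theorem~\ref{th:main}. Let $M$ be a compact quotient of the Heisenberg group of dimension $2m+1$, with left invariant fields $X_i,Y_i,\xi$ whose only non-zero brackets are $[X_i,Y_i]=2\xi$. Let ${\mathcal D}$ be the span of the $X_i$ and $Y_i$.

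Take a left invariant metric with $\xi\perp{\mathcal D}$ and $g(\xi,\xi)=\epsilon=\pm1$. Define $J$ on ${\mathcal D}$ by $g([X,Y],\xi)=-2g(JX,Y)$, and extend it to $\T$ by $Je=\xi$ and $J\xi=-\epsilon e$. For left invariant $X,Y\in{\mathcal D}$, the Koszul formula gives
\[
\nr_Xe=X,\qquad\nr_X\xi=JX,\qquad\nr_XY=-\epsilon g(JX,Y)\xi-g(X,Y)e,
\]
while $\nr_\xi$ acts as $J$ on left invariant sections. If $J^2=-\epsilon\,{\rm id}$, all these operators commute with $J$, so $J$ is parallel. The curvature on the pair $(X_i,Y_i)$ is then a commutator of two endomorphisms commuting with $J$, minus $2J$.

First let $\epsilon=1$, and let the $X_i,Y_i$ be orthogonal with square norm $-1$. Then $JX_i=Y_i$ and $JY_i=-X_i$, so $-g$ is Lorentzian Sasakian. The curvature above has non-zero complex trace. By Theorem~\ref{th:Lorentz}, we get $\hol=\la u(1,m)$.

Next let $\epsilon=-1$, $g(X_i,Y_j)=\delta_{ij}$ and $g(X_i,X_j)=g(Y_i,Y_j)=0$. The signature is $(m,m+1)$, and $JX_i=X_i$, $JY_i=-Y_i$. The eigenbundle
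\[
V={\rm span}\{X_1,\dots,X_m,e+\xi\}
\]
is parallel and null, of half rank. The curvature above has trace $-2(m+1)$ on $V$, so $\hol\neq0$. For $v=e+\xi$ one finds $\varphi=1$ and $L=2\,{\rm id}_V$, and the integrand in~\eqref{eq:identity} is identically $1$.

\subsection{Killing spinors}

A {\em Killing spinor} is a non-zero solution of $\nabla_X\psi=\lambda X\cdot\psi$, where we take $\lambda$ to be a non-zero complex constant. Its existence forces the scalar curvature to be a non-zero constant. After multiplying $g$ by a real number of either sign so that this constant is $n(n-1)$, the spinor yields a parallel spinor on $C(M)$, see~\cite{Bar,Bo,Le}. B\"ar used this to classify the complete Riemannian examples. In Lorentzian signature there are also non-Einstein examples~\cite{Bo,Lei}. Theorem~\ref{th:main} shows that these cannot be closed, except possibly in dimension three.

\begin{coro}
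Let $(M,g)$ be closed of index at most three, and suppose that its universal cover is spin and carries a Killing spinor.
\begin{enumerate}
\item If $|p-q|\neq1$, then $g$ is Einstein.
\item If $g$ is Lorentzian, then its scalar curvature is negative. If moreover $n\neq3$, then $n$ is odd and the universal cover is homothetic to an Einstein Lorentzian Sasakian manifold.
\end{enumerate}
\end{coro}

\begin{proof}
Normalize $g$ as above. If the resulting metric is positive definite, the first statement is classical. Otherwise Theorem~\ref{th:main} applies. The algebra $\hol$ annihilates a spinor, so it is neither $\la{so}(p+1,q)$ nor $\la u(a,b)$. The other algebras in cases (2)--(6) force the cone to be Ricci-flat, which means ${\rm Ric}_g=(n-1)g$. This proves (1).

In the Lorentzian case the corresponding rolling system is not controllable. Theorem~\ref{th:Lorentz}(a) excludes positive scalar curvature, and the rest follows from Theorem~\ref{th:Lorentz}(b) and part (1).
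\end{proof}

\end{document}
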